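# Asymptotic Properties of Optimally Edited Nearest Neighbor Rules for Smooth Closed Decision Boundaries

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Editing is meant to remove the preclassified samples that disagree with Bayes' rule. We ask what can be gained by also removing $m$ samples that agree with it. Consider two classes in $d\ge2$ dimensions, a density bounded above and below on a convex body, a closed $C^2$ Bayes boundary, and a posterior margin comparable to the power $\alpha$ of the distance to that boundary. The least excess risk of the single-nearest neighbor rule over all such edits of $N$ samples has exact order $\delta^{1+\alpha}$ in probability. As $m$ increases, $\delta$ is successively $N^{-1/d}$, $N^{1-2/d}/m$, and $N^{-2/(d+1)}(N/m)^{(d-2)/(d+1)}$. The lower bound holds even for an editor who knows the distribution and may change labels. It is attained, given the boundary, by retaining pairs of samples that are nearly mirror images. For smooth overlapping classes and $d\ge5$, Wilson's rule with any number of neighbors converges more slowly than a well-chosen unedited $K$-nearest neighbor rule. One further deletion pass restores the rate of that rule.**

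## I. Introduction

Wilson's modified nearest neighbor rule [1] has two steps. 1) Every preclassified sample that is outvoted by its $K$ nearest neighbors is deleted. 2) A new sample receives the class of the nearest survivor. The first step imitates an *ideal editor*, who knows Bayes' rule and deletes exactly the samples that contradict it. Is that the right editor to imitate? If not, how many good samples should be deleted as well, and what does their deletion buy?

The analyses following [1], by Wagner [2], Penrod and Wagner [3], and Devijver and Kittler [4], concern the limiting behavior of particular editors. Selection of a subset by its empirical error is treated in [5, ch. 19]. Kontorovich and Weiss [6] obtained consistency by enforcing a margin between the classes, and Györfi and Weiss [7] and Kerem and Weiss [8] gave rates for particular rules with relabeled prototypes. Salzberg *et al.* [9] studied a teacher who may place examples anywhere, for instance in mirror pairs. An editor has to use the points that chance supplies.

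Two of our exponents are familiar in set estimation. The unedited Voronoi approximation of a set has error of order $N^{-1/d}$ [10]. The minimax error for a $C^2$ boundary has order $N^{-2/(d+1)}$ [11]; see also [12]. A minimax bound, however, does not constrain an editor who knows the distribution. We know of no published work that determines the order of the risk of the best edit as a function of the number of deletions.

### The Preclassified Samples

Let $(X_i,\theta_i)$, $i=1,\dots,N$, be independent copies of $(X,\theta)\in\mathbb R^d\times\{1,2\}$, where $d\ge2$. Let $f$ be the density of $X$ and let $p_1(x)=P(\theta=1\mid X=x)$. Call a sample *correct* if its class is the Bayes decision at its position.

### Edits and Their Cost

An *edit* $S$ is any subset of the preclassified samples. Its *cost* is the number of correct samples that it omits, so incorrect samples may be deleted free of charge. Let $\Delta(S)$ be the error probability of the single-nearest neighbor rule based on $S$, given the data, minus the Bayes risk. Distance ties go to the lower index, and the empty edit always decides class 1. The quantity to be determined is

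$$\Delta^*(N,m)=\min\{\Delta(S): S\text{ has cost at most }m\},\qquad 0\le m\le N.$$

### The Value of Deleting Correct Samples

Under the density, boundary, and margin assumptions of Section II, $\Delta^*(N,m)$ has exact order $\delta(N,m)^{1+\alpha}$ in probability, where

$$\delta(N,m)=\begin{cases}N^{-1/d},& m\le N^{1-1/d},\\[2pt] N^{1-2/d}/m,& N^{1-1/d}\le m\le N^{1-2/(3d)},\\[2pt] N^{-2/(d+1)}(N/m)^{(d-2)/(d+1)},& N^{1-2/(3d)}\le m\le N.\end{cases}\tag{1}$$

As an example, take two concentric spherical normal populations with different variances, as in [1, Fig. 3], but in the plane and truncated to a large disk. Here $\alpha=1$. The ideal editor has excess risk of order $N^{-1}$. Deleting about $N^{2/3}$ well-chosen correct samples lowers this to $N^{-4/3}$, and no edit achieves a lower order.

## II. Preliminary Development

### Assumptions

The following are assumed throughout.

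- **A1.** The density $f$ vanishes outside a compact convex set $\Omega$ and is bounded away from zero and infinity on $\Omega$.
- **A2.** There is a nonempty open set $G$ with $C^2$ boundary $\Sigma$, whose closure lies in the interior of $\Omega$, such that $p_1>1/2$ on $G$ and $p_1<1/2$ on $\Omega\setminus\overline G$.
- **A3.** Let $s(x)$ be the signed distance to $\Sigma$, positive in $G$. For some $\alpha\ge0$, the ratio $|2p_1(x)-1|/|s(x)|^\alpha$ is bounded away from zero and infinity on $\Omega\setminus\Sigma$.

Nonoverlapping classes have $\alpha=0$. We speak of *smooth overlapping classes* when $\alpha=1$ and, near $\Sigma$, $p_1$ is $C^2$ and $f$ is Lipschitz.

The letters $c,C$ denote positive constants that depend on the distribution but not on $N$ or $m$. Their values may change from line to line. All statements concern sufficiently large $N$.

### The Boundary

Let $n(y)$ be the unit normal at $y\in\Sigma$ pointing into $G$. Fix $r_0\le1$ so small that the open balls $B(y\pm r_0n(y),r_0)$ lie in $\Omega\setminus\Sigma$, and that $(y,t)\mapsto y+tn(y)$ is one-to-one, with Jacobian between $1/2$ and $2$, for $|t|\le r_0$. If $x=y+x_T+zn(y)$ with $x_T$ tangential and $|x-y|\le r_0/2$, comparison with the two balls gives

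$$|s(x)-z|\le |x_T|^2/r_0.\tag{2}$$

### The Excess Risk

Let $\mathcal M\subset\Omega$ be the set on which a rule differs from Bayes' rule. Then $\Delta=\int_{\mathcal M}|2p_1-1|f\,dx$. Since the set $\{|s|\le t\}$ has volume at most $Ct$,

$$\Delta\ge c\,\mathrm{vol}(\mathcal M)^{1+\alpha}.\tag{3}$$

Summation over dyadic ranges of $|s|$ shows that, for $\eta>0$,

$$P(x\in\mathcal M)\le C(\eta/|s(x)|)^{\alpha+2}\text{ for all }x\quad\Longrightarrow\quad \mathbb E\Delta\le C\eta^{1+\alpha}.\tag{4}$$

The ideal editor errs at $x$ only if $B(x,|s(x)|)$ contains no correct sample. This has probability at most $\exp(-cN|s(x)|^d)$. Hence the ideal editor has $\mathbb E\Delta\le CN^{-(1+\alpha)/d}$.

### An Equivalent Form of (1)

Put $\rho=\max(m/N,N^{-1/d})$. Then $\delta=\delta(N,m)$ is the solution of

$$N^2\rho^{d-2}\delta^d\min(\rho^2,\delta)=1.\tag{5}$$

It satisfies $N^{-1}\le\delta\le N^{-1/d}\le\rho$, and $\delta(N,m/T)\le T\delta(N,m)$ for $T\ge1$.

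## III. Asymptotic Properties of Edited Samples

### The Best Edit of a Given Cost

**Theorem 1.** Assume A1–A3 and let $0\le m\le N$. With probability at least $1-C\exp(-cN^{1/4})$, every edit $S$ of cost at most $m$ satisfies

$$\Delta(S)\ge c\,\delta(N,m)^{1+\alpha}.$$

This remains true if the retained samples may be relabeled arbitrarily.

**Theorem 2.** Assume A1–A3 and let $0\le m\le N$. There is an editor, using knowledge of $G$, whose expected cost is at most $m$ and for which

$$\mathbb E\Delta\le C\,\delta(N,m)^{1+\alpha}.$$

The proofs are in Appendixes I and II. Both rest on the meaning of (5). Its left side is the order of the expected number of pairs of samples that lie at depth about $\rho$ on opposite sides of $\Sigma$ and can serve one patch of width $\min(\rho,\sqrt\delta)$ with accuracy $\delta$.

**Corollary.** Under A1–A3, for every sequence $m=m_N\in[0,N]$, the ratio $\Delta^*(N,m)/\delta(N,m)^{1+\alpha}$ and its reciprocal are both bounded in probability.

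*Proof:* Theorem 1 bounds the reciprocal. For the ratio, apply Theorem 2 with $m/T$ in place of $m$. The cost exceeds $m$ with probability at most $1/T$, and $\mathbb E\Delta\le C(T\delta)^{1+\alpha}$. Apply Markov's inequality. Q.E.D.

The corollary has the following consequences.

1) The best of all $2^N$ edits has excess risk of order $N^{-2(1+\alpha)/(d+1)}$. The ideal editor misses this by a power of $N$.

2) Deleting $O(N^{1-1/d})$ correct samples does not improve on the order of the ideal editor.

3) In the plane, the best order is reached exactly when $m$ is at least of order $N^{2/3}$. For $d\ge3$, it requires deleting a positive fraction of all the correct samples.

4) At intermediate costs it is not optimal to delete simply the samples closest to $\Sigma$.

To prove 4), let $N^{-1/d}\le\rho\le r_0/64$ and retain exactly the correct samples with $|s|\ge\rho$. The expected cost has order $N\rho$. Put $t_0=N^{-2/(d+1)}\rho^{-(d-1)/(d+1)}\le\rho$, and let $t_0/2\le s(x)\le t_0$. By (2), the ball $B(x,\rho+2t_0)$ meets each of $\{s\ge\rho\}$ and $\{s\le-\rho\}$ in a cap of volume comparable to $t_0(\rho t_0)^{(d-1)/2}=1/N$. With probability at least $c$, only the second cap contains a correct sample, and the rule errs at $x$. Thus $\mathbb E\Delta\ge ct_0^{1+\alpha}$. Finally, $t_0/\delta\to\infty$ whenever $N\rho^d\to\infty$ and $\rho\to0$.

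### Wilson's Rule

**Theorem 3.** Assume A1–A3, and suppose that $p_1$ is bounded away from 0 and 1 near $\Sigma$, as it is whenever $\alpha>0$. For every $1\le K<N$, Wilson's rule satisfies $\mathbb E\Delta\ge cN^{-(1+\alpha)/d}$, with $c$ independent of $K$.

*Proof:* Let $\tau=N^{-1/d}$, $y\in\Sigma$, and $\tau\le t\le2\tau$. With probability at least $c$, one sample lies in $B(y,\tau)$ and no other lies in $B(y,6\tau)$. Given all positions, the other labels, and the tie-breaking variables, this sample agrees with the vote of its neighbors with probability at least $c$. It then survives and classifies both points $y\pm tn(y)$, one of them contrary to Bayes' rule. Integrate over $y$ and $t$, using A3. Q.E.D.

### A Second Pass

Fix $0<r\le r_0/8$. After a first editing pass, delete simultaneously every survivor that is at distance less than $r$ from a survivor of the other class. Separating the classes by deletion is an established idea [6]. Here both members of every close pair are deleted, and $r$ does not shrink with $N$.

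**Theorem 4.** Assume A1–A3. Constants may depend on $r$.

a) The ideal editor followed by the second pass has $\mathbb E\Delta\le CN^{-2(1+\alpha)/(d+1)}$.

b) For smooth overlapping classes and $K=\lceil N^{4/(d+4)}\rceil$, Wilson's editing followed by the second pass has $\mathbb E\Delta\le CN^{-4/(d+4)}$. So does the unedited $K$-nearest neighbor rule.

The proof is in Appendix III. The last assertion is the known rate of the $K$-nearest neighbor rule [13], included for comparison.

For nonoverlapping classes the ideal editor deletes nothing, so the second pass alone attains the order of the best edit. For smooth overlapping classes and $d\ge5$, we have $2/d<4/(d+4)$. Wilson's rule is then slower than the unedited rule by a power of $N$, whatever $K$ it uses, and the second pass recovers the loss.

## IV. Conclusions

Under A1–A3, removing exactly the samples that contradict Bayes' rule is not the best way to edit. Formula (1) gives the order of the gain from every additional number of deletions, in every dimension $d\ge2$. The editor that attains (1) at intermediate costs uses the true boundary. We have not determined when it can be replaced by a rule based on the data alone, nor have we found the leading constants.

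## Appendix I
## A Lower Bound for Every Edit

The proof of Theorem 1 has seven steps.

1) An edit of cost $m$ retains samples within $C\rho$ of most of a strictly convex piece of $\Sigma$.
2) If it is accurate, each retained sample on the outer side serves only a small patch.
3) Many of these patches have comparable volume.
4) Their shapes can be selected from a short list.
5) Each patch forces a pair of samples into a specified set.
6) That set has small volume.
7) With high probability, the required pairs do not all exist.

Combining an entropy bound with a count of sample points is a standard way to limit how many random points a curve or surface can fit [14]. The additional difficulties here are that patches may be very elongated and that many pairs may share a sample.

We use Bronshtein's theorem [15]: the convex functions on a fixed cube in $\mathbb R^{d-1}$, with a common bound and a common Lipschitz constant, can be approximated uniformly within $\eta$ by a list of at most $\exp(C\eta^{-(d-1)/2})$ functions. We also use John's theorem: a convex body in $\mathbb R^{d-1}$ contains an ellipsoid whose dilate by the factor $d-1$ contains the body. Dilates $\Lambda E$ of an ellipsoid are taken about its center.

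*Details of Proof:*

### 1) Coordinates and the Effect of the Cost

At a point of $\Sigma$ farthest from the origin, $\Sigma$ is strictly convex. After a similarity, $\Omega$ therefore contains a cylinder over $[-2,2]^{d-1}$ in which $G$ is the region below the graph of a function $h$, with $-CI\le\nabla^2h\le-cI$. The graph stays away from the two ends of the cylinder. Translate vertically so that the last coordinate is nonpositive on $\Omega$. Let $Q=[0,1]^{d-1}$.

**Lemma 1.** With probability at least $1-e^{-N\rho}$, every edit of cost at most $m$ has a point within $C_1\rho$ of $(u,h(u))$, for all $u\in Q$ outside a set of measure $1/8$. The empty edit, for which Theorem 1 is trivial, is excluded here and below.

*Proof:* Let $\Lambda$ be a large constant. If $\Lambda\rho$ exceeds a small constant, choose $C_1$ so that $C_1\rho\ge\operatorname{diam}\Omega$.

Otherwise cut $Q$ into $M$ equal cubes of side between $\Lambda\rho$ and $2\Lambda\rho$. Then $M\le\rho^{1-d}\le N\rho$. Over each cube take the box between the graphs of $h$ and $h+\Lambda\rho$. The number of correct samples in a fixed union of at least $M/8$ boxes is binomial with mean at least $c\Lambda N\rho$. For large $\Lambda$, Chernoff's bound shows that it is at most $N\rho$ with probability at most $e^{-2N\rho}$. There are at most $2^M$ unions. Outside these events, an edit of cost at most $m\le N\rho$ empties fewer than $M/8$ boxes. Q.E.D.

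For the rest of this appendix put

$$\delta=\varepsilon\,\delta(N,m),\qquad R=(C_1+3)\rho,\qquad \ell=\min(R,c_0\sqrt\delta).$$

Here $c_0\le1$ is a small constant, and $\varepsilon\le1$ will be chosen last. Until then no constant depends on $\varepsilon$.

Let $\bar h$ be the minimum of the tangent planes of $h$ at the points of $\ell\mathbb Z^{d-1}\cap[-2,2]^{d-1}$. It is concave and uniformly Lipschitz, and

$$h\le\bar h\le h+C\ell^2\le h+\delta/2.$$

A *facet* is the interior of a region on which one tangent plane gives the minimum. It is convex and, by the strict concavity of $h$, lies within $C\ell$ of its grid point.

For $\delta<t<2\delta$ put $x^\pm(u)=(u,\bar h(u)\pm t)$. Then $x^-(u)\in G$ and $x^+(u)\notin\overline G$. Given a labeled edit $S$, let $a(u)$ and $b(u)$ be its points nearest to $x^-(u)$ and $x^+(u)$, respectively.

### 2) Outer Samples Serve Small Patches

Let $V_b$ be the Voronoi cell of $b\in S$, a convex set. Let $Z_b$ be its intersection with the shell $\{x^+(u):u\in Q,\ \delta<t<2\delta\}$. Call a point $b$ of class 2 *long* if $Z_b$ has horizontal diameter greater than $L\sqrt\delta$, where $L$ is a large constant.

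If $b$ is long, some $x\in Z_b$ has at least half the volume of $Z_b$ at horizontal distance greater than $L\sqrt\delta/2$. The shell is at most $3\delta$ above the graph of $h$, so for large $L$ the midpoints between $x$ and this half lie in $G$. They also lie in $V_b$, and hence in $\mathcal M$. Consequently

$$\sum_{b\text{ long}}\mathrm{vol}(Z_b)\le2^{d+1}\mathrm{vol}(\mathcal M).$$

Call $u\in Q$ *regular* at height $t$ if $a(u)$ has class 1, $b(u)$ has class 2 and is not long, and these points are within $R$ of $x^-(u)$ and $x^+(u)$, respectively.

Suppose that an edit satisfies the conclusion of Lemma 1 and has $\mathrm{vol}(\mathcal M)\le2^{-d-5}\delta$. The irregular pairs $(u,t)$ then have measure at most $\delta/8+(1+2^{d+1})\mathrm{vol}(\mathcal M)\le\delta/4$. Thus, for at least half of the values of $t$, the set $U$ of regular points has measure at least $1/2$.

Let $\mathcal A_t$ be the event that some labeled edit has $|U|\ge1/2$ at height $t$. We shall show that

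$$P(\mathcal A_t)\le C\exp(-c\ell^{1-d})\quad\text{for every }t.\tag{6}$$

Since $\ell^{1-d}\ge N^{1/4}$ and $N\rho\ge N^{1/2}$, the theorem follows from (6), Fubini's theorem, Lemma 1, and (3).

Fix $t$. The sets $a(U)$ and $b(U)$ are disjoint, and

$$u,u'\in U,\ b(u)=b(u')\quad\Longrightarrow\quad|u-u'|\le\min(2R,L\sqrt\delta)\le C\ell.\tag{7}$$

### 3) Selecting Patches of One Size

A *patch* is the set of points of $Q$ in one facet at which $b(u)$ takes one value. Patches are convex and disjoint. They have diameter at most $C\ell$ and measure at most $(C_2\ell)^{d-1}$. For $j\ge0$ put

$$\sigma=C_2\ell\,2^{-j},\qquad w=\frac1{16(j+1)^2}.$$

A patch has *level* $j$ if its measure lies in $((\sigma/2)^{d-1},\sigma^{d-1}]$. Since $\sum_j4w<1/2$, on $\mathcal A_t$ the patches of some level $j$ contain a part of $U$ of measure at least $4w$. Call this event $\mathcal A_{t,j}$, and fix $j$. We write $A\preceq B$ for $A\le Cw^{-C}B$.

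Call ellipsoids $E,E'$ *similar* if $E\subset2E'$ and $E'\subset2E$. Let $\mathcal T$ be a maximal family of pairwise dissimilar ellipsoids in $Q$ with diameter at most $C\ell$ and measure exactly $v=c\sigma^{d-1}$, where $c$ is small. This family does not depend on the data.

By John's theorem, each patch $W$ of level $j$ satisfies $2E'\subset W\subset CE'$ for some ellipsoid $E'$ of measure $v$. Replacing $E'$ by a similar member of $\mathcal T$ gives

$$E\subset W\subset C_3E,\qquad E\in\mathcal T.$$

Write $E=o+E_0$, where $o$ is its center. Call the points of $(1-w/d)W+(w/d)o$ *deep*. They make up a fraction at least $1-w$ of $W$. Each deep $u$ satisfies $u+(w/d)E_0\subset W$.

Next define, on $[-2,2]^{d-1}$,

$$\psi_X^\pm(u)=2x^\pm(u)\cdot X-|X|^2,\qquad g_\pm(u)=\max_{X\in S}\psi^\pm_X(u).$$

These functions are convex, because $\bar h$ is concave and the last coordinate of $X$ is nonpositive. They are uniformly bounded and Lipschitz. The maxima defining $g_-$ and $g_+$ are attained at $a(u)$ and $b(u)$.

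The second differences of $g_\pm$ with step $\sigma$ are nonnegative, and their integrals over $Q$ telescope to at most $C\sigma^2$. Hence, outside a set of measure $w$,

$$g_\pm(u+\sigma e_i)+g_\pm(u-\sigma e_i)-2g_\pm(u)\le C\sigma^2/w,\qquad i=1,\dots,d-1.\tag{8}$$

Let $U^*$ consist of the regular deep points of level-$j$ patches that satisfy (8). Then $|U^*|\ge2w$. Patches in which $U^*$ has relative measure less than $w$ account for at most $w$ of this, so there are at least $w\sigma^{1-d}$ other patches. By (7), at most $C$ of them belong to one sample $b$. We can therefore select

$$k=\lceil cw\sigma^{1-d}\rceil\ge c'(j+1)\ell^{1-d}\tag{9}$$

patches that belong to distinct samples and in each of which $U^*$ has relative measure at least $w$. Their ellipsoids are $k$ disjoint members of $\mathcal T$. Call such a collection a *packing*.

### 4) Counting the Packings

**Lemma 2.** There are at most $(Cw^{-C})^k$ packings.

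*Proof:* First, an ellipsoid of measure $\Lambda v$, $\Lambda\ge1$, contains at most $(C\Lambda)^{d^2}$ members of $\mathcal T$. To see this, map it to the unit ball $B$. A member becomes $o+AB$ with $\|A\|\le1$ and $|\det A|=1/\Lambda$, so all singular values of $A$ are at least $1/\Lambda$. Two members with $|o-o'|+\|A-A'\|\le1/\Lambda$ are similar, and the count follows. Covering $Q$ by balls of radius $C\ell$ now gives

$$|\mathcal T|\le e^{C(j+1)}/v.$$

Second, if two members satisfy $|E\cap E'|\ge v/\Lambda$, then $E'\subset C\Lambda E$. Indeed, after $E'$ is mapped to the unit ball, John's theorem gives a ball of radius $c/\Lambda$ in the intersection. Thus, for a given $E$, there are at most $C\Lambda^{d^3}$ such $E'$. Take $\Lambda=w^{-2}$ and call this bound $\mu_0/2$, with $\mu_0\ge1$.

Consider any subfamily of total measure $\mu\ge\mu_0$. By the Cauchy–Schwarz inequality, $\sum_{E,E'}|E\cap E'|\ge\mu^2$, so some member $E$ has $\sum_{E'}|E\cap E'|\ge\mu v$. Overlaps of measure at least $v/\Lambda$ contribute at most $\mu v/2$. Hence $E$ meets at least $\Lambda\mu/2$ members, which is a fraction $\Lambda v/2$ of the subfamily.

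We now use the encoding of Kleitman and Winston [16]. Given a packing, start with the pool $\mathcal T$. While the pool has total measure at least $\mu_0$, take its first member, in a fixed order, that meets at least a fraction $\Lambda v/2$ of it. If this member is not in the packing, discard it. Otherwise record it, and discard it together with every member that it meets.

Since $1/v\le Ck/w$, the number of records is at most

$$1+\frac{C(j+1)}{\Lambda v}\le q:=\left\lceil\frac{Ck}{j+1}\right\rceil.$$

There are at most $(e(1+|\mathcal T|/q))^q\le e^{Ck}$ possible sets of records. The set of records determines the whole run, and so the final pool. That pool contains the rest of the packing and has at most $\mu_0/v\preceq k$ members. It has at most $(Cw^{-C})^k$ subsets of size at most $k$. Q.E.D.

### 5) Constraints on a Pair

By Bronshtein's theorem there is a fixed list of $e^{Ck}$ pairs of functions, one of which, $(\tilde g_-,\tilde g_+)$, approximates $(g_-,g_+)$ within $\sigma^2/w^2$.

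Let $u\in U^*$ lie in the patch $W$. Put $a=a(u)$, $b=b(u)$, $D=|b-a|$, and $\nu=(b-a)/D$. Let $n$ be a unit normal to the graph of $\bar h$ at $u$, and let $T_i=(e_i,\partial_i\bar h(u))$ be its tangent vectors. Their Gram matrix is at least the identity, so the numbers $X\cdot T_i$ control the tangential part $X_T$ of any vector $X$. Write

$$a=x^-(u)+y_a+z_an,\qquad b=x^+(u)+y_b+z_bn,$$

with $y_a,y_b$ tangential.

*a) Position.* The vector $(2b\cdot T_i)_i$ is a subgradient of $g_+$ at $u$, so its coordinates lie between the backward and forward difference quotients. By (8), it is determined by $\tilde g_+$ up to an error $C\sigma/w^2$. Also $|b-x^+(u)|^2=|x^+(u)|^2-g_+(u)$. The same holds for $a$.

With $\beta=C\sigma/w^2$, it follows that $a\in P_-$ and $b\in P_+$, where, in coordinates based at $x^\pm(u)$,

$$P_\pm=\{(y,z):\ |y-y_\pm|\le\beta,\ \ \big||y|^2+z^2-q_\pm\big|\le\beta^2\}$$

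and $y_\pm,q_\pm$ depend only on $u$ and $\tilde g_\pm$. Integrating first in $z$ gives

$$\mathrm{vol}(P_\pm)\le C\beta^d,\qquad\int_{P_\pm}|z|\le C\beta^{d+1}.\tag{10}$$

*b) Offset.* Let $\chi(u')=\nu\cdot(x^+(u')-(a+b)/2)$. The bisector of $a$ and $b$ passes between $x^-(u)$ and $x^+(u)$. Together with regularity, this gives

$$|\chi(u)|\le4\delta,\qquad D\le CR.\tag{11}$$

*c) Direction.* On $W$ the function $\chi$ is affine and nonnegative. Since $u$ is deep, its gradient $(\nu\cdot T_i)_i$ lies in $4d\delta/w$ times the polar ellipsoid of $E_0$, and that polar has measure $C/v$. Hence

$$\nu_T\in\Gamma,\qquad|\Gamma|\preceq(\delta/\sigma)^{d-1},\tag{12}$$

where $\Gamma$ is an ellipsoid centered at zero and determined by $E$ and $u$.

*d) Length.* For a large constant $C_4$,

$$\sigma\ge C_4\delta\quad\Longrightarrow\quad D\le C(|z_a|+|z_b|+\beta).\tag{13}$$

If $|\nu\cdot n|\ge1/2$, this follows from $D\le2(|z_a|+|z_b|+4\delta)$.

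Otherwise $|\nu\cdot T_i|\ge c$ for some $i$. Within distance $\sigma$ of $u$, the function $\bar h$ differs from the plane of the facet by at most $C\ell^2\le C\delta$. So one of the points $u'=u\pm\sigma e_i$ has $\chi(u')\le C\delta-c\sigma\le-c\sigma/2$. Then

$$cD\sigma\le-2D\chi(u')=\psi_a^+(u')-\psi_b^+(u')\le g_+(u')-\psi_b^+(u')\le C\sigma^2/w.$$

The last inequality follows from (8), because $g_+-\psi_b^+$ is nonnegative and vanishes at $u$, and $\psi_b^+$ is convex. Thus $D\le C\beta$, proving (13).

Let $\Pi$ be the set of all pairs of distinct points in $P_-\times P_+$ that satisfy (11)–(13). It depends only on $u$, $E$, and $\tilde g_\pm$. Let $\Pi_a=\{b:(a,b)\in\Pi\}$.

### 6) The Volume of the Set of Pairs

**Lemma 3.** Put $\gamma=N\sigma R^{(d-2)/2}\delta^{d/2}$. Then

$$N^2\,\mathrm{vol}(\Pi)\preceq\gamma^2,\qquad N\,\mathrm{vol}(\Pi_a)\preceq\gamma\quad\text{for every }a.$$

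*Proof:* If $\sigma<C_4\delta$, then (10) and $\delta\le R$ give $N\,\mathrm{vol}(P_\pm)\preceq N\sigma\delta^{d-1}\le\gamma$, which suffices.

Assume $\sigma\ge C_4\delta$, and put $\Xi=\delta R^{d-2}|\Gamma|$. By (12),

$$\Xi\beta^{d+1}\preceq(\gamma/N)^2.$$

Fix $a$. Write $b=a+D\nu$ and $\nu=\omega\sin\varphi+n\cos\varphi$, with $\omega$ a tangential unit vector and $0\le\varphi\le\pi$. Then

$$db=D^{d-1}\sin^{d-2}\varphi\;dD\,d\varphi\,d\omega.$$

For $d=2$, $d\omega$ is counting measure. Given $\nu$, (11) confines $D$ to within $8\delta$ of $2\nu\cdot(x^+(u)-a)$. Condition (12) says that $\sin\varphi\le r_\Gamma(\omega)$, where the radial function $r_\Gamma$ satisfies $\int r_\Gamma^{d-1}d\omega=(d-1)|\Gamma|$. Therefore

$$\mathrm{vol}\{b\in\Pi_a:D\le\lambda\}\le C\Xi\lambda\qquad(\lambda>0).\tag{14}$$

The same bound holds with $a$ and $b$ exchanged. Split $\Pi$ according to which of $|z_a|,|z_b|$ is larger, and integrate first over the other point. By (13), (14), and (10),

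$$\mathrm{vol}(\Pi)\le C\Xi\sum_\pm\int_{P_\pm}(|z|+\beta)\le C\Xi\beta^{d+1}.$$

This is the first assertion. For the second, we claim that

$$\mathrm{vol}\{b\in\Pi_a:|z_b|\le\lambda\}\le C\Xi\lambda\qquad(\lambda\ge\delta).\tag{15}$$

For fixed $\omega$, write $\nu\cdot(x^+(u)-a)=A\cos(\varphi-\varphi_0)$ with $A\ge0$. Then

$$D=2A\cos(\varphi-\varphi_0)+O(\delta),$$
$$z_b=D\cos\varphi-A\cos\varphi_0=A\cos(2\varphi-\varphi_0)+O(\delta).$$

So $|z_b|\le\lambda$ confines $\varphi$ to a set of measure at most $C\lambda/A$. Writing $\varphi-\varphi_0=(2\varphi-\varphi_0)-\varphi$ shows that it also implies $D\le C\lambda+2A\sin\varphi$.

The part with $D\le2C\lambda$ is covered by (14). On the rest, $D\le4A\sin\varphi$, so $D^{d-1}\sin^{d-2}\varphi\le CR^{d-2}A\,r_\Gamma(\omega)^{d-1}$. Integration proves (15).

Take $\lambda=(\beta^{d+1}/\Xi)^{1/2}$. If $\lambda\ge\delta$, then (15) and (10) give

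$$\mathrm{vol}(\Pi_a)\le C\Xi\lambda+C\beta^{d+1}/\lambda.$$

If $\lambda<\delta$, then $\lambda\le\beta$ and $\mathrm{vol}(\Pi_a)\le C\beta^d\le C\beta^{d+1}/\lambda$. In both cases $\mathrm{vol}(\Pi_a)\le C(\Xi\beta^{d+1})^{1/2}\preceq\gamma/N$. Q.E.D.

### 7) Completion of the Proof

By (5), $\gamma\le C\varepsilon^{d/2}2^{-j}$. Fix a packing $E_1,\dots,E_k$, a pair $\tilde g_\pm$ from the list, and points $u_i\in C_3E_i$. These determine sets $\Pi_1,\dots,\Pi_k$. Take $\Pi_i$ to be empty if $u_i$ is outside $Q$ or in no facet.

Let $F$ be the following event. There are a nonempty set $J\subset\{1,\dots,k\}$ and samples $a_i$ ($i\in J$) and $b_1,\dots,b_k$, all distinct, such that $(a_i,b_i)\in\Pi_i$ for every $i$. For $i\notin J$, the point $a_i$ is *defined* to be the member of $\{a_l:l\in J\}$ nearest to $x^-(u_i)$. A shared sample therefore requires no further choice.

Sum over $J$ and over the indices of the samples, and integrate first over the $b_i$ with $i\notin J$. Since $f$ is bounded, Lemma 3 gives

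$$P(F)\le\sum_J(Cw^{-C}\gamma^2)^{|J|}(Cw^{-C}\gamma)^{k-|J|}\le(Cw^{-C}\gamma)^k.$$

Suppose $\mathcal A_{t,j}$ occurs. Use the packing from step 3) and the approximations from step 5). Then $F$ occurs whenever each $u_i$ lies in the part of $U^*$ within the $i$th selected patch: let $J$ contain one index for each distinct value of $a(u_i)$. Such choices form a fraction at least $(cw)^k$ of $\prod_iC_3E_i$.

Fubini's theorem, Lemma 2, and the size of the list now give

$$P(\mathcal A_{t,j})\le\big(Cw^{-C}\varepsilon^{d/2}2^{-j}\big)^k.$$

The factor $w^{-C}2^{-j}$ is bounded in $j$. Choose $\varepsilon$ so small that the right side is at most $e^{-k}$ for every $j$. Summing over $j$ with (9) proves (6), and hence Theorem 1. Q.E.D.

## Appendix II
## Editing by Mirror Pairs

Put $r_1=r_0/64$. For $N^{-1/d}\le\rho\le r_1$ and $\delta$ given by (5), we construct an editor with expected cost at most $C_0N\rho$ and $\mathbb E\Delta\le C\delta^{1+\alpha}$. Theorem 2 follows by taking $\rho=\min(m/(C_0N),r_1)$ when $m\ge C_0N^{1-1/d}$, and by using the ideal editor otherwise.

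Put $\ell=\min(\rho,\sqrt\delta)$. Then $\delta\le\ell$ and $\rho\delta\le\ell^2\le\delta$.

### 1) The Editor

Correct samples $a,b$ of classes 1 and 2 are *matched at the site* $y\in\Sigma$ if there is a $\tau\in[\rho,\rho+\ell^2/\rho]$ for which each of

$$a-(y+\tau n(y)),\qquad b-(y-\tau n(y))$$

has tangential part at most $\rho\delta/(4\ell)$ and normal part at most $\delta/4$ in length. Both samples are then less than $3\rho$ from $y$.

Let $S_0$ be the set of all matched samples. Retain $S_0$, and retain every correct sample $X$ such that

$$|X-y|>\operatorname{dist}(y,S_0)\quad\text{for all }y\in\Sigma.\tag{16}$$

### 2) Sites Are Plentiful

For $y_0\in\Sigma$ and $0<\lambda\le\operatorname{diam}\Omega$,

$$P(\text{no site within }\lambda\text{ of }y_0)\le Ce^{-c\lambda/\ell}.\tag{17}$$

It suffices to treat $\ell\le\lambda\le r_0$. In $\Sigma\cap B(y_0,\lambda)$ choose disjoint surface balls of radius $\lambda_0=c\rho\delta/\ell$. In $[\rho,\rho+\ell^2/\rho]$ choose disjoint intervals of length $c\delta$. Each ball and interval gives two mirror regions $\{y\pm\tau n(y)\}$, with volumes comparable to $V=\lambda_0^{d-1}\delta$. We obtain $M$ disjoint pairs of regions, with $M$ comparable to $(\lambda/\lambda_0)^{d-1}\ell^2/(\rho\delta)$.

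Within a region, tangential displacements from the center are at most $C\lambda_0$, and normal displacements are at most $c\delta+C\lambda_0^2$. For small $c$, two correct samples in mirror regions are therefore matched.

By (5), $M(NV)^2$ is comparable to $(\lambda/\ell)^{d-1}$. The case $\lambda=\ell$ shows that $NV\le C$. Except with probability $e^{-cN}$, the data contain a Poisson sample of mean size $N/2$. In that sample the $M$ pairs of regions yield matches independently, each with probability at least $c(NV)^2$. Since $\lambda/\ell\le CN$, this proves (17).

### 3) The Cost

Suppose a correct sample $X$ with $t=|s(X)|\ge6\rho$ is deleted. By (16), some $y\in\Sigma$ has no site within $|X-y|/2$. Choose $i\ge0$ with $2^it\le|X-y|<2^{i+1}t$. Then some point of a $(2^it/4)$-net of $\Sigma\cap B(X,2^{i+1}t)$ has no site within $2^it/4$. This net can be chosen with at most $C$ points.

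Apply (17) to the other $N-1$ samples and sum over $i$. Given $X$, the probability of deletion is at most $Ce^{-ct/\ell}$. The expected cost is thus at most $CN(\rho+\ell)\le C_0N\rho$.

### 4) The Risk

By (17), except with probability $Ce^{-c/\ell}$, every point of $\Sigma$ is within $r_1$ of a site. Assume this. All correct samples with $|s|>4r_1$ are then retained. An error at a point with $|s(x)|\ge6r_1$ requires that $B(x,r_1)$ contain no correct sample, which has probability at most $e^{-cN}$.

Now let $x=y_0+tn(y_0)$ with $0<t<6r_1$. The other side of $\Sigma$ is symmetric. Let $L\ell$ be the larger of $\ell$ and the distance from $y_0$ to the nearest site, and let $a'$ be a class-1 sample matched at that site. In coordinates at the site, $x$ has tangential part at most $CL\ell$ and, by (2), normal coordinate $t+O(L^2\ell^2)$. The normal coordinate of $a'$ lies in $[0,\rho+2\ell^2/\rho]$. Hence

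$$|x-a'|^2\le\max(t,\rho)^2+CL^2\ell^2.\tag{18}$$

Suppose the nearest retained sample $b$ has class 2. The segment from $x$ to $b$ crosses $\Sigma$. If $b$ satisfied (16), a point of $S_0$ would be closer than $b$ to the crossing, and hence to $x$. So $b$ is matched with some $a$ at a site $y$, and $|x-y|\le13r_1$.

Write $x=y+x_T+zn(y)$. By (2), the normal part of $x-b$ is at least $t+\rho-\delta/4-|x_T|^2/r_0$. Its tangential part differs from $x_T$ by at most $\ell/4$. Since $t+\rho\le r_0/8$ and $\rho\delta\le\ell^2$,

$$|x-b|^2\ge\max(t,\rho)^2+|x_T|^2/4-2\ell^2.$$

Comparison with (18) gives $|x_T|\le CL\ell$. Since $a$ is also retained,

$$0\ge|x-b|^2-|x-a|^2=(2z+\zeta)(2\tau+\zeta')+O(L\rho\delta),$$

where $|\zeta|,|\zeta'|\le\delta/2$. Thus $z\le CL\delta$, and (2) gives $t\le CL^2\delta$.

Combine this with (17) and the two exceptional probabilities above. For every $x$,

$$P(x\in\mathcal M)\le C\exp\big(-c\sqrt{|s(x)|/\delta}\big).$$

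Theorem 2 now follows from (4). Q.E.D.

## Appendix III
## Convergence After the Second Pass

Call the first pass *ideal on* a set if the samples that it retains there are exactly the correct ones. The next lemma uses the method of unavoidable families from [12].

**Lemma 4.** For each $x\in\Omega\setminus\Sigma$ there is a set $H\ni x$, on the same side of $\Sigma$, such that $|s(v)|\ge c(|s(x)|+|v-x|^2)$ for $v\in H$ and, after the second pass,

$$P(x\in\mathcal M)\le C\exp\big(-cN|s(x)|^{(d+1)/2}\big)+P(\text{first pass not ideal on }H).$$

*Proof:* Take $x\in G$; the other case is the same. If $s(x)\ge3r$, let $H=B(x,2r)\cap\Omega$. When the first pass is ideal on $H$, every correct sample in $B(x,r)$ survives both passes, and no sample of class 2 survives there. A correct sample in $B(x,r)$ exists with probability at least $1-e^{-cN}$.

Otherwise write $x=y+3te$, where $e=n(y)$ and $0<t<r$. Let $H=B(x+(2r-t)e,2r)$. For $v\in H$, the vector $v'=v-y-2te$ satisfies $|v'|^2<4r\,v'\cdot e$. Since $r_0-2t\ge6r$,

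$$|v-y-r_0e|^2\le(r_0-2t)^2-2|v'|^2.$$

So $s(v)\ge t+|v'|^2/r_0$, which gives the required bound on $H$.

Take $x$ as origin and suppose the first pass is ideal on $H$. Let $A$ be the linear map that multiplies $e$ by $t/8$ and vectors orthogonal to $e$ by $\sqrt{rt}/8$. Let $B$ be the unit ball.

*A sample of class 1 survives within distance $r$.* Every $v\in(r-t/2)e+AB$ has squared distance at most $(r-3t/8)^2+rt/64<r^2$ both from $x$ and from the center of $H$. Hence $B(v,r)\subset H$, and a correct sample at $v$ survives both passes.

*No sample of class 2 survives within distance $r$.* If $|b|<r$, then $B(b,r)$ contains a ball $\{v:|v|^2<r\,v\cdot\omega\}$ with $|\omega|=1$. This ball contains $Aq$ whenever $q\in B$ and $q\cdot A\omega\ge|A\omega|/4$, because then

$$|Aq|^2\le rt/64<rt/32\le r\,Aq\cdot\omega.$$

It therefore contains one of the finitely many sets $A\,B(\omega'/2,1/8)$, where $\omega'$ runs over a fixed $1/4$-net of the unit sphere. These sets lie in $AB\subset H$. If each contains a correct sample, the second pass deletes every class-2 survivor in $B(x,r)$.

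Only a bounded number of sets have been required to contain a correct sample, and each has volume at least $ct^{(d+1)/2}$. Q.E.D.

Theorem 4a) follows from Lemma 4 and (4).

*Proof of Theorem 4b):* Put $\kappa=N^{-1/(d+4)}$, so that $K$ is comparable to $N\kappa^d=\kappa^{-4}$. Fix $x\in G$ with $t=s(x)\ge C_5\kappa^2$, where $C_5$ is large. The other side is symmetric. By Chernoff's bound, except with probability $CNe^{-cK}$, the distance to the $K$th neighbor lies in $[c\kappa,C\kappa]$ for $x$ and for every sample.

For a closed ball $B$, let $T(B)$ be the number of samples of class 1 in $B$ minus the number of class 2. If $B$ has center $v\in H$ and radius in $[c\kappa,C\kappa]$, then

$$\mathbb ET(B)=N\int_B(2p_1-1)f\ge cKs(v)\ge cK(t+|v-x|^2).$$

When $s(v)\ge2C\kappa$, this follows from A3. Otherwise expand $p_1$ at $v$. The symmetry of $B$ and the Lipschitz property of $f$ bound the contribution of the nonconstant terms by $CK\kappa^2$, which is absorbed when $C_5$ is large.

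If $T(B)\ge2$ for all these balls, Wilson's pass is ideal on $H$, and the $K$-nearest neighbor rule agrees with Bayes' rule at $x$.

Divide space into cubes of side $\kappa$. For one cube, let $Z$ be the supremum of $|T(B)-\mathbb ET(B)|$ over balls centered in it with radius at most $C\kappa$. Let $M$ be the number of samples in the union of these balls. The maximal inequality for Vapnik–Chervonenkis classes [17, Theorem 2.14.1] gives, for each $q\ge2$,

$$\mathbb EZ^q\le C_q\,\mathbb EM^{q/2}\le C_q'K^{q/2}.$$

There are at most $C(1+i)^{d-1}$ cubes at lattice distance $i$ from $x$. A ball with $T(B)<2$, centered at a point of $H$ in one of them, forces $Z\ge c\sqrt K(t/\kappa^2+i^2)$. With $q=d+6$, the total failure probability is at most

$$CNe^{-cK}+C\sum_{i\ge0}\frac{(1+i)^{d-1}}{(t/\kappa^2+i^2)^q}\le C(\kappa^2/t)^3.$$

For $t<C_5\kappa^2$ this bound is trivial. Since $N^{-2/(d+1)}\le\kappa^2$, Lemma 4 and (4) give $\mathbb E\Delta\le C\kappa^4$ for both rules. Q.E.D.
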